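# Minimax Regret of Warm-Start Contextual Bandits with a General Prior Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-training gives a contextual bandit an initial guess that is reliable in some directions and poor in others. We determine what such a guess is worth when its error lies in a known ellipsoid and $k$ arms are chosen adaptively in each of $T$ rounds. Up to logarithmic factors, the minimax regret equals that of the hardest Euclidean ball, of any dimension, inside the ellipsoid. We give this rate in closed form. The result holds whenever at most $\sqrt T$ semi-axes exceed the noise level, which covers the usual normalisation and, in dimension $d$, every horizon $T\ge d^2$. When the ellipsoid is a ball, as assumed in the regret bound for Warm Start LinTS, it holds for all radii, noise levels and horizons. Our learner solves one convex quadratic program of polynomial size per round.

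**Keywords:** multi-armed bandits, warm-start, minimax regret

## 1. Introduction

A bandit learner that starts from nothing pays heavily for its early exploration. Oetomo, Perera, Borovica-Gajic and Rubinstein (2023) reduce this cost by initialising Linear Thompson Sampling (LinTS) with a pre-trained mean and covariance. Their main theorem extends the regret bound of Abeille and Lazaric (2017) to this initialisation. The bound retains a factor $\sqrt d$ however few directions remain uncertain, and it does not benefit from a small number of arms. Their bound for Warm Start LinUCB avoids the factor $\sqrt d$, but also ignores the number of arms.

More is known about cold starts. For a fixed action set, Gopalan (2026) attains regret $O(d\sqrt T)$ by randomised sampling. For $k$ contexts per round that are fixed in advance, $\tilde O(\sqrt{dT})$ is attainable (Chu, Li, Reyzin and Schapire, 2011). For adaptive contexts, Foster and Rakhlin (2020) obtain $\tilde O(\sqrt{kdT})$.

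The closest work to ours is by Jin (2026), who proves that the adaptive minimax rate is $\min\{k,d\}^{1/4}\sqrt{dT}$ up to logarithms. That result concerns the unit ball, unit noise and $T\ge d^2$, and its algorithms enumerate exponentially many experts.

Results on uneven prior knowledge are less complete. Zhu, Duchi and Van Roy (2026) show that a diffuse prior costs only an additive term in Bayesian regret. Chandak, Tkachuk, Tan and Szepesvári (2026) give matching bounds for offline data, on a fixed Euclidean action ball and under two patterns of coverage.

This paper makes the following contributions:

- We give a learner that improves on both terms of the Warm Start LinTS bound, under the same assumptions and up to logarithms (Theorem 4).
- We determine the minimax regret for every prior covariance with at most $\sqrt T$ directions above the noise level (Theorems 5 and 6). The main device splits each arm into pieces along the prior's spectrum, and estimates each piece with its own balance of bias and variance.
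- For a spherical prior we remove every restriction on the parameters. This reveals a low-noise regime that is not explained by the long-run rate plus a cost per dimension.

## 2. Background: Contextual Bandits and Warm Start

In round $t\in[T]$ the learner

1. observes $k\ge2$ contexts $x_t(i)\in\mathbb R^d$, which may depend on the past and on the unknown parameter $\theta_\star$;
2. draws an arm $i_t$ from a distribution $p_t$ of its choice, and we write $x_t=x_t(i_t)$;
3. receives the reward $\langle\theta_\star,x_t\rangle+\eta_t$.

Its regret is $Reg(T)=\sum_t\max_i\langle\theta_\star,x_t(i)-x_t\rangle$. Let $\mathcal G_t$ be the history up to and including the contexts of round $t$.

Pre-training supplies a guess $\hat\mu$ and a positive definite matrix $\Sigma$. We choose coordinates so that $\Sigma=\mathrm{diag}(s_1^2,\dots,s_d^2)$ with $s_1\ge\dots\ge s_d$, and put $s_{d+1}=0$. Write $w_\star=\theta_\star-\hat\mu$ for the drift, and $y_t=\langle w_\star,x_t\rangle+\eta_t$ for the centred reward. We assume that:

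1. $\|x_t(i)\|\le1$;
2. $\|w_\star\|_{\Sigma^{-1}}\le1$; and
3. $\eta_t$ is $R$-subgaussian given $\mathcal G_t$ and $i_t$, where $R>0$ is known.

For $\lambda>0$ define
$$V_t=\lambda\Sigma^{-1}+\sum_{r<t}x_rx_r^\top,\qquad \hat w_t=V_t^{-1}\sum_{r<t}y_rx_r,\qquad n_t(i)=\|x_t(i)\|_{V_t^{-1}},$$
and let $n_t=n_t(i_t)$. Let $\Gamma$ be a known upper bound on $\log(\det V_{T+1}/\det V_1)=\sum_t\log(1+n_t^2)$. By Hadamard's inequality we may take, for any $0\le j\le d$,
$$\Gamma=j\log(1+Ts_1^2/\lambda)+Ts_{j+1}^2/\lambda.\tag{1}$$
Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) implies that, for any $\ell>0$, with probability at least $1-e^{-\ell}$,
$$\|\hat w_t-w_\star\|_{V_t}\le\beta:=\sqrt\lambda+R\sqrt{\Gamma+2\ell}\quad\text{for all }t.\tag{2}$$

Oetomo et al. (2023) assume $\|w_\star\|\le S$ and allow any initial matrix $V_1\succ0$. This fits our model with $\lambda=\lambda_{\max}(V_1)S^2$ and $\Sigma=\lambda V_1^{-1}$. With the log-determinant bounded by $\Gamma$, their Theorem 2 reads
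$$Reg(T)\lesssim\beta\sqrt{dT\Gamma}+\beta\sqrt{dT/\lambda_{\min}(V_1)}.\tag{3}$$
Throughout, $\delta$ is the failure probability and $\lesssim$ hides a fixed polynomial in $\log(kdT/\delta)$. In particular we count $\log k$ as a logarithmic factor, and claim no gain for exponentially many arms. We write $m_j=\min\{k,j\}$ and $m=m_d$.

## 3. Warm Starting at the Minimax Rate

Our learner has levels $b=0,\dots,B$, where $B\le\log_2(2d)$. Level $b$ has an integer dimension $j_b$ and a width threshold $\tau_b$, with
$$1\le j_0\le\dots\le j_B\le m,\qquad \tau_0\ge\dots\ge\tau_B>0.$$
Fix
$$\ell=\log\frac{12kT(B+2)^2}{\delta},\qquad L=\lceil\log_2T\rceil+1,\qquad\gamma=2LR\sqrt{2\ell}.$$

### 3.1. Constraining the Estimate

An adaptive adversary can align a context with past noise, but not with future noise. We therefore record in round $t$ a $\mathcal G_t$-measurable list of at most $k(B+2)$ vectors, called *probes*, and test them against later rewards.

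For a level with threshold $\tau=\tau_b$, let $\bar x_r=x_r\mathbb 1\{n_r\le\tau\}$ and
$$P_r=I-\tau^{-2}V_r^{-1}\bar x_r\bar x_r^\top,\qquad\Phi_{t,a}=P_tP_{t+1}\cdots P_{a-1},\qquad\phi_{t,r}=\tau^{-2}\Phi_{t,r}V_r^{-1}\bar x_r,$$
with $\Phi_{t,t}=I$. The vectors $\phi_{t,r}$ are a preconditioned form of the decorrelating weights of Deshpande, Mackey, Syrgkanis and Taddy (2018). Telescoping gives
$$\sum_{r=t}^{a-1}\phi_{t,r}x_r^\top=I-\Phi_{t,a}.\tag{4}$$

Let $\mathcal C_a$ be the set of $w$ such that, for every level, all $t<a'\le a$ and every probe $v$ of round $t$,
$$\Big|\sum_{r=t}^{a'-1}\langle v,\phi_{t,r}\rangle\,(y_r-\langle x_r,w\rangle)\Big|\le\frac{R\sqrt{2\ell}}{\tau}\|v\|_{V_t^{-1}}.\tag{5}$$
These polyhedra shrink with $a$. Our estimate is
$$w_t=\arg\min_{w\in\mathcal C_t}\|w-\hat w_t\|_{V_t},\tag{6}$$
with $w_t=\hat w_t$ if $\mathcal C_t$ is empty. Put
$$e_t=w_\star-w_t,\qquad M_t^b=\sum_{i:\,n_t(i)\le\tau_b}p_t(i)\,x_t(i)x_t(i)^\top.$$

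**Proposition 1.** *With probability at least $1-\delta/2$, we have $\|e_t\|_{V_t}\le\beta$ for all $t\le T$, and for every level $b$ there are vectors $h_1^b,\dots,h_T^b$ such that*
$$|\langle v,e_t-h_t^b\rangle|\le\frac{\gamma}{\tau_b}\|v\|_{V_t^{-1}}\quad\text{for every probe $v$ of round $t$},\tag{7}$$
$$\sum_{t=1}^T\|h_t^b\|_{M_t^b}^2\le8L^2\ell\,\beta^2\tau_b^2.\tag{8}$$

The proof is in Appendix A. The vectors $h_t^b$ may depend on the whole trajectory and appear only in the analysis. Jin (2026) also trades a narrow confidence width against a budget for its violations. Here a single estimate achieves that trade-off at every level simultaneously.

### 3.2. Splitting the Arms

A small threshold makes (8) strong. We can afford it in (7) only for probes that avoid the most uncertain directions. The next lemma creates such probes by subtracting from each arm a combination of the arms on offer.

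**Lemma 2.** *Given at most $k$ vectors $x_i$ in the unit ball and an integer $1\le j\le m$, we can compute a distribution $q$ and residuals $z_i$ such that*
$$\langle x_i-z_i,h\rangle^2\le4j\sum_lq_l\langle x_l,h\rangle^2\quad\text{for all }i\text{ and }h\in\mathbb R^d.$$
*Each $z_i$ has norm at most $2$ and vanishes on the first $j$ coordinates. If $j=m$, then $z_i=0$.*

*Proof.* Zero vectors receive zero residuals and can be discarded. Let $\Pi$ project onto the coordinates after the $j$th, except that $\Pi=0$ if $j=m$. For $q$ of full support put
$$M=\sum_iq_ix_ix_i^\top,\qquad G=M+\Pi/j,\qquad f_i(q)=x_i^\top G^\dagger x_i.$$

We first claim that $\sum_iq_if_i(q)=\mathrm{tr}(G^\dagger M)\le2j$. Take a $G$-orthonormal basis of the range of $\Pi$ that is also orthogonal in the Euclidean sense. Extend it to a $G$-orthonormal basis of the range of $G$, which needs at most $j$ more vectors. The trace is the sum of $h^\top Mh$ over this basis. Each added vector contributes at most $1$. The original vectors have $\|h\|^2\le j$, so together they contribute at most $j\,\mathrm{tr}M\le j$.

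We now use the averaged iteration of Cohen, Cousins, Lee and Yang (2019). Start from the uniform $q^1$, and set $q_i^{r+1}\propto q_i^rf_i(q^r)$ for $r\le n=\lceil\log_2k\rceil$. The claim gives $f_i(q^r)\le2j\,q_i^{r+1}/q_i^r$. Hence $\prod_{r\le n}f_i(q^r)\le(2j)^nk\le(4j)^n$.

The function $1/f_i(q)=\min\{h^\top Gh:\langle x_i,h\rangle=1\}$ is concave in $q$. By the AM–GM inequality, the average $q$ of $q^1,\dots,q^n$ therefore has $f_i(q)\le4j$.

For this $q$, put $h_i=G^\dagger x_i$ and $z_i=\Pi h_i/j$. Then $x_i-z_i=Mh_i$ and $\|h_i\|_M^2+j\|z_i\|^2=f_i(q)\le4j$. Cauchy–Schwarz completes the proof. □

Define $\sigma_b=s_{j_b+1}$ if $j_b<m$, and $\sigma_b=0$ otherwise. Let $\nu_b=\sigma_b/\sqrt\lambda$. A residual obtained with $j=j_b$ then satisfies $\|z_i\|_{V_t^{-1}}\le2\nu_b$.

### 3.3. The Learner and Its Regret

Algorithm 1 explores by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). It computes designs on gap-rescaled contexts, as do Zhu, Foster, Langford and Mineiro (2022).

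---

**Algorithm 1** Warm Start Spectral Splitting

**Input:** $\hat\mu,\Sigma,R,T,\delta,\lambda,\Gamma$, an exploration cost $\varepsilon>0$, and the levels $(j_b,\tau_b)$.

**For** $t=1,\dots,T$:

1. Compute $w_t$ by (6).
2. Give arm $i$ the class $c(i)=\max\{b:n_t(i)\le\tau_b\}$, or $c(i)=-1$ if there is no such $b$. Its bonus is
$$u_t(i)=\begin{cases}\beta n_t(i),&c(i)=-1,\\ \gamma n_t(i)/\tau_0+2\beta^2\nu_{c(i)}^2/\varepsilon,&c(i)\ge0.\end{cases}$$
3. Set $U_t(i)=\langle\hat\mu+w_t,x_t(i)\rangle+u_t(i)$, $\;g_t(i)=\max_lU_t(l)-U_t(i)$ and $W_t(i)=1+g_t(i)/\varepsilon$.
4. For $0\le b\le c\le B$, apply Lemma 2 with $j=j_b$ to the vectors $x_t(i)/\sqrt{W_t(i)}$ that have $c(i)=c$ and $g_t(i)\le\beta n_t(i)$, if there are any. Call the distribution $q^{b,c}$. Multiply the residual of arm $i$ by $\sqrt{W_t(i)}$ and call the result $z_b(i)$.
5. Record all $x_t(i)$ and $z_b(i)$ as probes.
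6. Draw $(b,c)$ uniformly from $\{0,\dots,B\}^2$. If $q^{b,c}$ is defined, draw $i\sim q^{b,c}$ and pull it with probability $1/W_t(i)$. In every other case pull a maximiser of $U_t$.

---

Each round needs one strictly convex quadratic program, with $O(kT^2(B+2)^2)$ linear constraints, and polynomially many matrix operations. Our analysis treats these computations as exact.

**Proposition 3.** *Let $\chi=\nu_0/\tau_0+\sum_{b=1}^B\nu_{b-1}/\tau_b$ and $H(\tau)=\sum_tn_t\mathbb 1\{n_t>\tau\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$Reg(T)\lesssim\varepsilon T+\frac{\Xi}{\varepsilon}+R(1+\tau_0^{-1})\sqrt{T\Gamma}+\beta H(\tau_0),$$
*where*
$$\Xi=\beta^2\sum_{b=0}^Bj_b\tau_b^2+TR^2\chi^2+\beta^2\Gamma\sum_{b=1}^B\nu_{b-1}^2(1+\tau_b^{-2})+T\beta^2\nu_B^2.$$

*Proof.* Work on the event of Proposition 1. Consider an arm of class $c$ that takes part in step 4. Abbreviate $x=x_t(i)$, $W=W_t(i)$ and $z_b=z_b(i)$, and set $z_{-1}=x$. Then
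$$x=\sum_{b=0}^c(z_{b-1}-z_b)+z_c.$$

Every arm of class $c$ has width at most $\tau_b$ for all $b\le c$. Lemma 2 and step 6 thus give
$$|\langle x-z_{b'},h\rangle|\le2(B+1)\sqrt{j_{b'}W}\,\|h\|_{M_t^b}\qquad(0\le b,b'\le c).$$
Apply this with $h=h_t^b$ to $z_{b-1}-z_b=(x-z_b)-(x-z_{b-1})$, and use (7) for the probes $z_{b-1}$ and $z_b$:
$$|\langle z_{b-1}-z_b,e_t\rangle|\le4(B+1)\sqrt{j_bW}\,\|h_t^b\|_{M_t^b}+\frac\gamma{\tau_b}\big(\|z_{b-1}\|_{V_t^{-1}}+\|z_b\|_{V_t^{-1}}\big).$$
For $b\ge0$ we have $\|z_b\|_{V_t^{-1}}\le2\nu_b\sqrt W$, and in particular $|\langle z_c,e_t\rangle|\le2\beta\nu_c\sqrt W$. Summing over $b$ gives
$$|\langle x,e_t\rangle|\le\frac{\gamma n_t(i)}{\tau_0}+\sqrt W\,(E_t+2\beta\nu_c),\qquad E_t:=4(B+1)\sum_{b=0}^B\sqrt{j_b}\,\|h_t^b\|_{M_t^b}+4\gamma\chi.$$
Since $\sqrt W\,Y\le\varepsilon W+Y^2/(4\varepsilon)$ for every $Y$, it follows that
$$|\langle x_t(i),e_t\rangle|\le u_t(i)+g_t(i)+F_t,\qquad F_t:=\varepsilon+\frac{E_t^2}{2\varepsilon}.\tag{9}$$
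Arms that take no part in step 4 also satisfy (9), because $|\langle x_t(i),e_t\rangle|\le\beta n_t(i)$.

By (9), every mean reward is at most $\max_lU_t(l)+F_t$. The mean of the pulled arm is at least $\max_lU_t(l)-2g_t(i_t)-2u_t(i_t)-F_t$. Hence
$$Reg(T)\le2\sum_t\big(F_t+g_t(i_t)+u_t(i_t)\big).$$

For the first sum, (8) gives $\sum_tF_t\lesssim\varepsilon T+\Xi/\varepsilon$.

For the second, $0\le g_t(i_t)\le\beta\tau_0$ and $\mathbb E[g_t(i_t)\mid\mathcal G_t]\le\varepsilon$ hold on every trajectory. Use $e^x\le1+2x$ on $[0,1]$ and Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\sum_tg_t(i_t)\le2\varepsilon T+\beta\tau_0\ell\lesssim\varepsilon T+\beta^2\tau_0^2/\varepsilon.$$

For the third, $\sum_tn_t^2/(1+n_t^2)\le\Gamma$ implies
$$\sum_{t:\,n_t\le\tau_0}n_t\le\sqrt{(1+\tau_0^2)T\Gamma},\qquad\#\{t:n_t>\tau\}\le(1+\tau^{-2})\Gamma.$$
A pull of class $b-1$ has $n_t>\tau_b$, and there are at most $T$ pulls of class $B$. Substituting these facts into the definition of $u_t$ completes the proof. □

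A single level already improves on (3).

**Theorem 4** (Regret Bound for Any Initial Matrix). *Under Assumptions 1–3 and for any $\lambda>0$, Algorithm 1 can be tuned so that, with probability at least $1-\delta$,*
$$Reg(T)\lesssim(m\Gamma)^{1/4}\sqrt{R\beta T}+\beta\sqrt{mT/\lambda_{\min}(V_1)}.$$

*Proof.* Take $B=0$ and $j_0=m$, so that $\nu_0=0$. Let $\tau_\circ^2=R\sqrt\Gamma/(\beta\sqrt m)\le1$. For any $\tau>0$, choose $\tau_0=\max\{\tau_\circ,\tau\}$ and $\varepsilon=\beta\tau_0\sqrt{m/T}$. Proposition 3 becomes
$$Reg(T)\lesssim(m\Gamma)^{1/4}\sqrt{R\beta T}+\beta\tau\sqrt{mT}+\beta H(\tau).\tag{10}$$
The choice $\tau=\lambda_{\min}(V_1)^{-1/2}$ gives $H(\tau)=0$. □

As $R\sqrt\Gamma\le\beta$, the first term is at most $m^{1/4}\beta\sqrt T$. Thus the factor $\sqrt{d\Gamma}$ in (3) becomes $m^{1/4}$, and in the second term $d$ becomes $m$.

Several levels give our main result. Define
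$$A(j,s)=m_j^{1/4}\sqrt{RT\min\{Rj,\,s\sqrt T\}},\qquad A'(j,s)=\min\big\{s\sqrt{m_jT},\ sj+Rj(m_jT)^{1/4}\big\},$$
$$\Psi(j,s)=\min\{sT,\ A(j,s)+A'(j,s)\},\qquad\Psi_\star=\max_{1\le j\le d}\Psi(j,s_j).$$

**Theorem 5** (Minimax Warm Start Regret Bound). *Suppose that Assumptions 1–3 hold and that either*

- *(a) at most $\sqrt T$ of the $s_j$ exceed $R$; or*
- *(b) $\Sigma=S^2I$, in which case $\Psi_\star=\Psi(d,S)$.*

*Then, with probability at least $1-\delta$,*
$$Reg(T)\le\Psi_\star\cdot\mathrm{polylog}\big(kdT(2+s_1/R)/\delta\big).$$
*The learner is Algorithm 1 with the parameters of Appendix B or, in the cases identified there, the greedy rule that maximises $\langle\hat\mu,x_t(i)\rangle$.*

Condition (a) holds whenever $s_1\le R$, and whenever $T\ge d^2$.

### 3.4. A Regret Lower Bound

**Theorem 6** (Warm Start Regret Lower Bound). *There is a universal $c_0>0$ with the following property. For all $\hat\mu,\Sigma,R,T$, all $k\ge2$, all $2\le j\le d$ and every learner, some environment with Gaussian noise satisfies Assumptions 1–3 and has*
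$$\mathbb E\,Reg(T)\ge c_0\Psi(j,s_j).$$
*The same holds for $j=1$ when $\hat\mu=0$. The worst-case regret is therefore at least $c_0\Psi_\star$.*

The proof is in Appendix C and needs neither (a) nor (b).

Theorem 5 also holds in expectation. First discard arms whose value under $\hat\mu$ is more than $2s_1$ below the largest. This keeps every optimal arm and limits the regret of a round to $4s_1\le4\Psi_\star$. Then take $\delta=1/(2T)$. Under (a) or (b), the minimax expected regret is thus $\Psi_\star$ up to logarithms.

## 4. Examples

We illustrate the rate with $R=1$, ignoring logarithms. The comparisons are between worst-case guarantees, and we report no experiments. For Warm Start LinUCB we use the bound $\beta\sqrt{T\Gamma}$ with its best $\lambda$.

**Decaying uncertainty.** Let $k=d=T$ and $s_j=1/j$. The maximum defining $\Psi_\star$ occurs at $j\asymp T^{1/4}$, and the minimax regret is $T^{11/16}$. The LinUCB bound is $T^{3/4}$. Both (3) and the bound of Jin (2026) are at least $T$.

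**Partial coverage.** Let $k=d=T$, with $s_j=1$ in $\sqrt T$ directions and $s_j=T^{-1/8}$ in the rest. The minimax regret is $T^{7/8}$, whereas all three earlier bounds are at least of order $T$.

**A poor guess with precise rewards.** Let $\Sigma=S^2I$, $k=d$ and $T=d^{3/2}$. The minimax regret is $d^{13/8}$ throughout $d^{3/8}\le S\le d^{5/8}$, so improving the guess within this range does not change the rate. At $S=\sqrt d$, the long-run rate plus a cost of $S$ per dimension would give only $d^{3/4}\sqrt T+Sd\asymp d^{3/2}$.

## 5. Conclusions and Future Work

We have replaced the Warm Start LinTS guarantee with a minimax rate that accounts for the whole spectrum of the prior. Under the conditions of Theorem 5, an adversary gains at most logarithmic factors by combining different scales of uncertainty. Two questions remain.

**Many Directions Above the Noise.** If neither (a) nor (b) holds, Theorem 5 still applies after raising $R$ to $s_{\lfloor\sqrt T\rfloor+1}$. We have not shown that $\Psi_\star$ with the original $R$ is attainable in that case.

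**Unknown Drift.** Like (3), our guarantees need a valid bound on the drift. We do not address learning $\Sigma$ during deployment.

## A. Full Proof of the Estimation Guarantee

We prove Proposition 1 in four steps. Fix a level and drop its index. Put $\xi_r=V_r^{-1/2}\bar x_r/\tau$, so that $\|\xi_r\|\le1$ and
$$V_r^{1/2}P_rV_r^{-1/2}=I-\xi_r\xi_r^\top,\qquad(I-\xi_r\xi_r^\top)^2\preceq I-\xi_r\xi_r^\top.\tag{11}$$

**Step 1: the true drift passes every test.** For a probe $v$ of round $t$, let $v_r=\Phi_{t,r}^\top v$. Then $V_r^{-1/2}v_{r+1}=(I-\xi_r\xi_r^\top)V_r^{-1/2}v_r$. By (11) and $V_{r+1}\succeq V_r$,
$$\|v_{r+1}\|_{V_{r+1}^{-1}}^2\le\|v_r\|_{V_r^{-1}}^2-\tau^2\langle v,\phi_{t,r}\rangle^2.$$
Thus $\sum_{r\ge t}\langle v,\phi_{t,r}\rangle^2\le\tau^{-2}\|v\|^2_{V_t^{-1}}$.

At $w=w_\star$, the sum in (5) is $\sum_r\langle v,\phi_{t,r}\rangle\eta_r$, and each coefficient is determined before $\eta_r$. By the maximal inequality for subgaussian martingales, (5) fails for some $a'$ with probability at most $2e^{-\ell}$.

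A union bound gives $w_\star\in\mathcal C_T$ except with probability $2kT(B+2)^2e^{-\ell}$. Projection is non-expansive, so on this event (2) implies $\|e_t\|_{V_t}\le\beta$.

**Step 2: the estimate moves little.** Fix a deterministic subset of $[T]$ containing $1$, and write $a^+$ for the successor of $a$ in it. We claim that, outside an event of probability $e^{-\ell}$, the inclusion $w_\star\in\mathcal C_T$ implies
$$\sum_a\|w_{a^+}-w_a\|_{V_a}^2\le4\beta^2.\tag{12}$$

Let
$$J_t(w)=\|w\|_{V_1}^2+\sum_{r<t}\big[(y_r-\langle x_r,w\rangle)^2-\eta_r^2\big].$$
This differs from $\|w-\hat w_t\|_{V_t}^2$ by a constant. Since $w_{a^+}\in\mathcal C_a$, optimality of $w_a$ gives $J_a(w_{a^+})\ge J_a(w_a)+\|w_{a^+}-w_a\|_{V_a}^2$. Define
$$Z_a(w)=J_a(w)-J_{a^+}(w),\qquad G_a=\max_w\Big[Z_a(w)-\tfrac12\|w-w_a\|_{V_a}^2\Big].$$
Then
$$\tfrac12\|w_{a^+}-w_a\|_{V_a}^2\le J_{a^+}(w_{a^+})-J_a(w_a)+G_a.$$
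The differences telescope to at most $\lambda$, because $J_1\ge0$ and $J_t(w_t)\le J_t(w_\star)\le\lambda$.

We bound $\sum_aG_a$ by the method of mixtures, as in Abbasi-Yadkori et al. (2011). For fixed $w$,
$$Z_a(w)=\sum_{a\le r<a^+}\big[2\eta_r\langle x_r,w-w_\star\rangle-\langle x_r,w-w_\star\rangle^2\big],$$
so $\mathbb E[e^{Z_a(w)/2R^2}\mid\mathcal G_a]\le1$. Put $X=V_a^{-1/2}(V_{a^+}-V_a)V_a^{-1/2}$. The average of $e^{Z_a(w)/2R^2}$ over $w\sim\mathcal N(w_a,2R^2V_a^{-1})$ equals
$$e^{G_a/2R^2}\det(I+2X)^{-1/2}\ \ge\ e^{G_a/2R^2}\,\frac{\det V_a}{\det V_{a^+}}.$$
The product of these averages has expectation at most $1$. By Markov's inequality, $\sum_aG_a\le2R^2(\Gamma+\ell)$ except with probability $e^{-\ell}$. The left side of (12) is then at most $2\lambda+4R^2(\Gamma+\ell)\le4\beta^2$.

**Step 3: the untested part is small in mean square.** Let $Q_a=\sum_{t<a}\Phi_{t,a}^\top M_t\Phi_{t,a}$. We claim that, except with probability $Te^{-\ell}$,
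$$Q_a+M_a\preceq2\ell\tau^2V_a\quad\text{for all }a\le T.\tag{13}$$

Put $X_t=\tau^{-2}V_t^{-1/2}Q_tV_t^{-1/2}$ and $Y_t=\tau^{-2}V_t^{-1/2}M_tV_t^{-1/2}=\mathbb E[\xi_t\xi_t^\top\mid\mathcal G_t]$. From $Q_{t+1}=P_t^\top(Q_t+M_t)P_t$ we get
$$X_{t+1}=K^\top(X_t+Y_t)K,\qquad K=V_t^{1/2}P_tV_{t+1}^{-1/2}.$$
By (11), $KK^\top\preceq I-\xi_t\xi_t^\top$.

Let $f(x)=e^x-1$ and $N=X_t+Y_t$. The function $f$ is convex with $f(0)=0$, and $K$ is a contraction. Jensen's inequality therefore gives $f(q^\top K^\top NKq)\le q^\top K^\top f(N)Kq$ for unit vectors $q$. Sum over an eigenbasis of $K^\top NK$ and use $f(N)\succeq0$ to obtain
$$\mathrm{tr}f(X_{t+1})\le\mathrm{tr}\big(f(N)(I-\xi_t\xi_t^\top)\big).$$
Convexity of $\mathrm{tr}\exp$ gives $\mathrm{tr}\,e^{X_t}\ge\mathrm{tr}\,e^N-\mathrm{tr}(e^NY_t)$. Consequently
$$\mathbb E[\mathrm{tr}f(X_{t+1})\mid\mathcal G_t]\le\mathrm{tr}f(X_t)+\mathrm{tr}\,Y_t\le\mathrm{tr}f(X_t)+1.$$

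So $\mathrm{tr}f(X_t)+T+1-t$ is a nonnegative supermartingale that starts at $T$. By Ville's inequality it stays below $e^\ell$, except with probability $Te^{-\ell}$. In that case $X_t+Y_t\preceq(\ell+2)I\preceq2\ell I$, which is (13).

**Step 4: chaining over time.** For $0\le l<L$, let $\mathcal D_l=\{\min(T,2^ln):n=1,2,\dots\}$. Apply Step 2 to each $\mathcal D_l\cup\{1\}$, and Step 3 to each level. Together with (2) and Step 1, the total failure probability is at most $5kT(B+2)^2e^{-\ell}\le\delta/2$.

Let $t_l$ be the least element of $\mathcal D_l$ that is at least $t$, so that $t_0=t$ and $t_{L-1}=T$. For $l<L-1$, the time $t_{l+1}$ is determined by $t_l$. It is either $t_l$ or its successor in $\mathcal D_l$. We may thus define
$$\omega_{l,t_l}=w_{t_{l+1}}-w_{t_l}\quad(l<L-1),\qquad\omega_{L-1,T}=w_\star-w_T.$$
Then $e_t=\sum_l\omega_{l,t_l}$. By (12) and Step 1, $\sum_{a\in\mathcal D_l}\|\omega_{l,a}\|_{V_a}^2\le4\beta^2$ for each $l$.

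Each $\omega_{l,a}$ is a difference of two points of $\mathcal C_a$. Subtract their constraints (5) and use (4). For every probe $v$ of a round $t\le a$, this gives
$$|\langle v,(I-\Phi_{t,a})\omega_{l,a}\rangle|\le\frac{2R\sqrt{2\ell}}{\tau}\|v\|_{V_t^{-1}}.$$
Hence $h_t=\sum_l\Phi_{t,t_l}\omega_{l,t_l}$ satisfies (7). Finally, Cauchy–Schwarz and (13) give
$$\sum_t\|h_t\|_{M_t}^2\le L\sum_l\sum_{a\in\mathcal D_l}\|\omega_{l,a}\|_{Q_a+M_a}^2\le8L^2\ell\beta^2\tau^2.\qquad\square$$

## B. Full Proof of the Minimax Regret Bound

We prove Theorem 5. In this appendix $\lesssim$ also hides powers of $\log(2+s_1/R)$.

**Wide pulls.** Let $\Lambda=\log(1+Ts_1^2/\lambda)$. We first show that
$$H(\tau)\le\frac{5\Gamma}\tau+\frac{16\Lambda}{\sqrt\lambda}\sum_{j:\,s_j^2>\lambda}s_j.\tag{14}$$
Related potential bounds appear in Gales, Sethuraman and Jun (2022) and Zhu et al. (2026).

If $\tau<n_t\le2$, then $n_t\le(5/\tau)\,n_t^2/(1+n_t^2)$. These rounds give the first term.

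For $a\ge1$, let $N_a$ count the rounds with $n_t>2a$, and let $d_a=\#\{j:s_j>a\sqrt\lambda\}$. Starting from $V_1$, add $x_tx_t^\top/a^2$ in those rounds only. The running matrix is dominated by $V_t$, so each addition multiplies its determinant by more than $5$. Hadamard's inequality gives $N_a\log5\le d_a\Lambda+N_a$, whence $N_a\le2d_a\Lambda$. Summing $4aN_a$ over $a=1,2,4,\dots$ gives the second term.

**Regularisation.** Define
$$D=\max_j\min\{j,\ s_j\sqrt T/R\}.$$
If $D<1$, then $s_1\sqrt T<R$ and $\Psi(1,s_1)=s_1T$. The greedy rule has regret at most $2s_1T$, which suffices.

Assume now that $D\ge1$, and set $\lambda=R^2D$. The definition of $D$ implies
$$s_j\le RD/\sqrt T\quad\text{for all }j>D.\tag{15}$$
Taking $j=\lfloor D\rfloor$ in (1) therefore gives $\Gamma\lesssim D$ and $\beta\lesssim R\sqrt D=\sqrt\lambda$.

**Case (a).** Here $D\le\sqrt T$. Choose
$$\varepsilon=\frac1T\max_j\min\{s_jT,A(j,s_j)\},\qquad j_b=\min\{2^b\lfloor D\rfloor,m\},\qquad\tau_b=\varepsilon\sqrt{\frac{T}{\lambda j_b}},$$
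and let $B$ be the first $b$ with $\sigma_b\le\varepsilon$. Then $B\le\lceil\log_2m\rceil$ and $\varepsilon T\le\Psi_\star$.

An index attaining $D$ has $j\ge D$ and $s_j\ge RD/\sqrt T$. Evaluating the definition of $\varepsilon$ at this index gives
$$\varepsilon^2T\ge R^2D\sqrt{j_0}.\tag{16}$$

For $b<B$, the index $j=j_b+1$ satisfies $D<j\le m$ and $s_j=\sigma_b>\varepsilon$. Hence $A(j,s_j)\le\varepsilon T$, which by (15) says $R^2\sigma_b^2j\le\varepsilon^4T$. As $j_{b+1}\le2j$,
$$\frac{\nu_b^2}{\tau_{b+1}^2}=\frac{\sigma_b^2j_{b+1}}{\varepsilon^2T}\le\frac{2\varepsilon^2}{R^2}.\tag{17}$$
The same bound holds for $\nu_0^2/\tau_0^2$. If $B\ge1$, it follows from $\tau_0\ge\tau_1$. If $B=0$, then $\sigma_0\le\varepsilon$ and (16) give $\nu_0^2/\tau_0^2\le j_0/T\le\varepsilon^2/R^2$.

We can now bound each part of $\Xi$:

- $\beta^2j_b\tau_b^2\lesssim\varepsilon^2T$, by the choice of $\tau_b$.
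- $TR^2\chi^2\lesssim\varepsilon^2T$, by (17).
- $\beta^2\Gamma\nu_{b-1}^2/\tau_b^2\lesssim D^2\varepsilon^2\le\varepsilon^2T$, by (17).
- $\beta^2\Gamma\nu_{b-1}^2\lesssim D\sigma_{b-1}^2\le R^2D\le\varepsilon^2T$, by (15) and (16).
- $T\beta^2\nu_B^2\lesssim T\sigma_B^2\le\varepsilon^2T$, by the choice of $B$.

Thus $\Xi/\varepsilon\lesssim\varepsilon T$. Next, (16) gives
$$R(1+\tau_0^{-1})\sqrt{TD}=R\sqrt{TD}+R^2D\sqrt{j_0}/\varepsilon\le2\varepsilon T.$$
By (14) and $D\le\sqrt T$,
$$\beta H(\tau_0)\lesssim\frac{R\sqrt{TD}}{\tau_0}+\sum_{j:\,s_j>R}s_j.$$
Every index in the last sum has $j\le\sqrt T$, so $\Psi(j,s_j)\ge js_j$. The sum is therefore at most $(1+\log d)\Psi_\star$. Proposition 3 now gives $Reg(T)\lesssim\Psi_\star$.

**Case (b).** Here $D=\min\{d,S\sqrt T/R\}$, and we use the single level of (10). Its first term is $\lesssim Rm^{1/4}\sqrt{DT}=A(d,S)$.

With $\tau=S/\sqrt\lambda$, the other terms are $\lesssim S\sqrt{mT}$. With $\tau^2=D/\sqrt{mT}$, they are $\lesssim Rd(mT)^{1/4}+Sd$ by (14). The greedy rule has regret at most $2ST$. The best of these three options can be selected in advance, and it gives $Reg(T)\lesssim\Psi(d,S)$. □

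## C. Full Proof of the Regret Lower Bound

We prove Theorem 6. The ellipsoid contains the ball of radius $s_j$ in the first $j$ coordinates. Restrict the problem to those coordinates, and rename $(j,s_j)$ as $(d,S)$. We use $\mathcal N(0,R^2)$ noise and pad lists of arms with duplicates. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and $d_0$ is a sufficiently large universal constant.

**Small dimension.** If $d<d_0$, then $\Psi(d,S)=O(\min\{ST,R\sqrt T\}+S)$. Offer the arms $\pm e$ for a unit vector $e\perp\hat\mu$, and let $w_\star=\pm\Delta e$ with a random sign. For $\Delta=S$, the first round costs $S$ in expectation. For $\Delta=\min\{S,R/(2\sqrt T)\}$, the two laws of the history have divergence at most $1/2$, so Pinsker's inequality gives regret $\Omega(\Delta T)$. From now on let $d\ge d_0$.

**A common prior.** Rotate so that $\hat\mu$ is a nonnegative multiple of the first basis vector. Let
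$$w_\star=(S/2,\vartheta),\qquad\vartheta\sim\mathcal N(0,\kappa^2I_{d-1}),\qquad\kappa^2\le S^2/(200d).$$
By Markov's inequality, $\|w_\star\|\le S$ with probability at least $0.99$. Each bound below comes from events of probability at least $1/8$, and regret is nonnegative. The bounds therefore survive restriction to $\|w_\star\|\le S$, and hold for some fixed such $w_\star$ with randomised contexts.

Suppose that, given the history, $\vartheta\sim\mathcal N(\bar\vartheta,C)$ and that
$$\text{at most $d/2$ eigenvalues of $C^{-1}$ exceed $4/\kappa^2$.}\tag{18}$$
Within the span of the remaining eigenvectors, choose a subspace $E$ of dimension $p=\lfloor d/4\rfloor$ orthogonal to $C^{-1/2}\bar\vartheta$. Let $Z$ be the projection of $C^{-1/2}(\vartheta-\bar\vartheta)$ onto $E$, so that $Z$ is standard Gaussian on $E$. For a unit vector $q\in E$, the context
$$x(q)=\big(0,\tfrac\kappa2C^{-1/2}q\big)$$
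has norm at most $1$ and mean reward $\frac\kappa2\langle q,Z\rangle$.

The first construction adapts the correlated Gaussian planting of Jin (2026). We use orthogonal frames and keep track of the radius.

**Lemma 7.** *The worst-case expected regret is $\Omega(\min\{ST,A(d,S)\})$.*

*Proof.* For a small universal $c_1>0$, set
$$S'=\min\{S,Rd/\sqrt T\},\qquad\kappa=c_1S'/\sqrt d,\qquad K=\min\{k,p\},$$
$$\alpha^4=\min\Big\{\frac14,\frac{KR^2}{8T\kappa^2p}\Big\},\qquad\Delta=\kappa\alpha\sqrt p,\qquad n=\Big\lceil\frac{KR^2}{4\Delta^2}\Big\rceil.$$
Divide time into blocks of length $n$, the last possibly shorter.

At the start of a block satisfying (18), draw $G=\alpha Z+\sqrt{1-\alpha^2}\,Z'$, with $Z'$ an independent copy of $Z$. Draw $I$ uniformly from $[K]$. Put $q_I=G/\|G\|$ and complete it uniformly to an orthonormal frame $q_1,\dots,q_K$ in $E$. Offer the contexts $x(q_i)$ throughout the block. Afterwards reveal $G$ and $I$, which can only help the learner.

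We check (18) by induction. Both $G$ and the rewards are linear Gaussian observations of $\vartheta$, so the posterior stays Gaussian. Observing $G$ adds at most $\frac{\alpha^2}{1-\alpha^2}C^{-1}$ to the precision. The number $l\le T/n$ of completed blocks satisfies $l\alpha^2\le1/2$, so $(1-\alpha^2)^{-l}\le2$. Therefore
$$C^{-1}\preceq2\kappa^{-2}I+2R^{-2}X,$$
where $X$ is the Gram matrix of the pulled contexts in the last $d-1$ coordinates. At most $T\kappa^2/R^2\le d/2$ eigenvalues of $X$ exceed $R^2/\kappa^2$. This proves (18).

Given the past, the frame, $I$, $\|G\|$ and $Y=Z-\alpha G$ are mutually independent. Arm $i$ has mean
$$\tfrac\kappa2\big(\langle q_i,Y\rangle+\alpha\|G\|\,\mathbb 1\{i=I\}\big).$$
Consider the event that $\sqrt p/2\le\|G\|\le2\sqrt p$ and $\max_i|\langle q_i,Y\rangle|\le\alpha\sqrt p/8$. It fails with probability at most $e^{-\Omega(p)}+2Ke^{-\alpha^2p/128}$. Since $\alpha^2p\ge\min\{p/2,\sqrt K/(8c_1)\}$, this is at most $1/2$ for small $c_1$ and large $d_0$. On the event, every arm other than $I$ has gap at least $\Delta/8$, and the planted term raises the mean of arm $I$ by at most $\Delta$.

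Condition on the frame, $\|G\|$ and $Y$ in this event, and compare with the experiment in which no mean is raised. At most $n-1$ pulls of the block precede any of its rounds. Pinsker's inequality, averaged over $I$, gives
$$\mathbb P(i_t=I)\le\frac1K+\sqrt{\frac{(n-1)\Delta^2}{4KR^2}}\le\frac34.$$

Every round thus costs at least $\Delta/8$ with probability at least $1/8$. Finally, $T\Delta=\Omega(\min\{S'T,A(d,S)\})$, and $S'T\ge A(d,S)$ whenever $S'<S$. □

The second construction makes exploration costly, in the manner of apple tasting (Helmbold, Littlestone and Long, 2000).

**Lemma 8.** *Suppose that $0<S'\le S$ and*
$$1\le N\le\min\big\{T,\ \sqrt{mT},\ d^2,\ \max\{d,R^2d^2/S'^2\}\big\}.$$
*Then the worst-case expected regret is $\Omega(S'N)$.*

*Proof.* Let $\kappa=S'/\sqrt{200d}$, $\Delta=\kappa\sqrt p/8$ and $K=\min\{k-1,\lfloor p/4\rfloor\}$. Then $\Delta=\Omega(S')$. Use $J=\lceil N/K\rceil$ blocks of length
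$$n=\lfloor T/J\rfloor\ge\tfrac14\min\{T,TK/N\}=\Omega(N).$$
Every round offers a *safe* arm along the first coordinate, scaled to have mean $2\Delta$. Rounds after the last block offer only this arm.

We first define a null environment. If at most $N/8$ *risky* pulls have been made when a block starts, the block also offers $K$ risky arms $x(q_i)$. Their frame is uniform in $E$ and independent of $\vartheta$ given the past. Otherwise the block offers only the safe arm.

The posterior precision is $\kappa^{-2}I+R^{-2}X$. When risky arms are drawn, the rank and trace of $X$ are at most $N/8$. So at most $\frac N8\min\{1,\kappa^2/R^2\}\le d/2$ of its eigenvalues exceed $R^2/\kappa^2$, and (18) holds.

Write $\zeta_i=\langle q_i,Z\rangle$. Let $\mathcal E$ be the event that every block with risky arms has
$$\max_i\zeta_i\le\sqrt p/4,\qquad\|Z\|^2-\sum_i\zeta_i^2\ge9p/16.$$
The last quantity is chi-squared with at least $3p/4$ degrees of freedom, and $JK\le2d^2$. Hence $\mathbb P(\mathcal E)\ge0.99$ for large $d_0$. On $\mathcal E$, each risky pull costs at least $\Delta$. If the learner makes more than $N/8$ risky pulls with probability at least $1/2$, we are done.

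Otherwise, average over the $JK\ge N$ pairs of a block and an arm. For some fixed pair $(l,i)$, the following has probability at least $0.49\cdot\frac78>0.4$: the event $\mathcal E$ holds, block $l$ offers risky arms, and its arm $i$ is never pulled.

We now make that arm optimal. In block $l$, define
$$\tilde Z=\sum_{i'\ne i}\zeta_{i'}q_{i'}+\Big(\|Z\|^2-\sum_{i'\ne i}\zeta_{i'}^2\Big)^{1/2}q_i,\qquad\tilde\vartheta=\vartheta+C^{1/2}(\tilde Z-Z).$$
Set $\tilde\vartheta=\vartheta$ if the block has no risky arms.

Given the past, $Z$ and the frame are jointly invariant under orthogonal maps of $E$. The definition of $\tilde Z$ commutes with these maps, and $\|\tilde Z\|=\|Z\|$. So $\tilde Z$ is again standard Gaussian on $E$. It is also independent of the component of $C^{-1/2}(\vartheta-\bar\vartheta)$ orthogonal to $E$. It follows that $(\tilde\vartheta,\text{past})$ and $(\vartheta,\text{past})$ have the same law.

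This defines a valid environment with the same prior. It has parameter $\tilde\vartheta$ and follows the null rule before block $l$. In block $l$ it draws the frame from its conditional law given $\tilde\vartheta$ and the past. Afterwards it offers only the safe arm.

Within block $l$, only the mean of arm $i$ differs between the two environments. We can therefore couple them to agree until that arm is pulled or the block ends. On the event found above, arm $i$ now has mean at least $3\Delta$ and is not pulled, while all other means are at most $2\Delta$. The regret is at least $n\Delta$ with probability at least $0.4$. □

**Completing the proof.** Put $N_0=\sqrt{mT}$. Then
$$\Psi(d,S)\le\min\{ST,A(d,S)\}+S\min\{T,N_0,d\}+\min\{ST,\,SN_0,\,Rd\sqrt{N_0}\}.$$
Lemma 7 covers the first term. Lemma 8, with $S'=S$ and $N=\min\{T,N_0,d\}$, covers the second. For the third there are three cases.

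- If $T\le d$, it is at most the second term.
- If $d<T\le d^2$, apply Lemma 8 with $N=N_0$ and $S'=\min\{S,Rd/\sqrt{N_0}\}$.
- If $T>d^2$, it is at most the first term. Indeed, $Rd\sqrt{N_0}\le A(d,S)$ when $S\sqrt T\ge Rd$. Otherwise $S<R$ and $m\le T$, which give $SN_0\le A(d,S)$.

This proves Theorem 6. □
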